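\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\complex}{\mathbb{C}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\fnorm}[1]{\lVert #1\rVert_{\rm F}}
\newcommand{\ochi}{\overline{\chi}}
\newcommand{\QB}{\textsf{QB}}
\newcommand{\QR}{\textsf{QR}}
\newcommand{\textbox}[1]{\begin{center}\fbox{\parbox{0.93\linewidth}{#1}}\end{center}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\title{Exact recovery by successive randomized compression:\\ A short proof by left multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
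Successive randomized compression (SRC) applies a matrix product operator to a matrix product state and compresses the result, using the same random numbers at every step.
Cama\~no, Epperly, and Tropp showed that SRC is almost surely exact whenever the product can be represented with the requested bond dimension.
This paper gives a simpler, self-contained proof of their theorem.
A dimension count yields one linear identity for each unfolding of the product, and multiplying that identity on the left shows that the corresponding step of SRC is exact.
The argument needs no determinants, zero sets of polynomials, or uniqueness of canonical forms.
\end{abstract}

\section{Introduction}

Many tensor network computations repeatedly apply a matrix product operator (MPO) $H$ to a matrix product state (MPS) $\ket{\psi}$ and then reduce the bond dimension.
The \emph{successive randomized compression} (SRC) algorithm of Cama\~no, Epperly, and Tropp \cite{CET25} does both at once, by performing one randomized low-rank approximation per bond.
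Their main theorem \cite[Thm.~3]{CET25} settles the following problem.

\textbox{\textbf{Exact recovery problem.} Suppose that $H\ket{\psi}$ has an MPS representation with bond dimension $\ochi$. Show that SRC, run with bond dimension $\ochi$, returns $H\ket{\psi}$ with probability one.}

The obstacle is dependence.
SRC owes its speed to reusing its random numbers, so the matrix compressed at each step is built from the same randomness that is used to compress it.
The original proof overcomes this by identifying that matrix up to a unitary factor, which calls on the uniqueness of the canonical form of an MPS.

We observe that the matrix need not be identified.
It has the form $LA$, where $A$ is a nonrandom unfolding of $H\ket{\psi}$, and
\begin{equation} \label{eq:idea}
    A = A\Omega X \quad\Longrightarrow\quad LA = (LA)\,\Omega X \qquad \text{for every matrix } L.
\end{equation}
In words, a test matrix $\Omega$ that captures the range of $A$ also captures the range of every $LA$, however $L$ depends on $\Omega$.
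The resulting proof has three features:
\begin{itemize}
    \item \textbf{Elementary.} It consists of a dimension count and the implication \eqref{eq:idea}.
    \item \textbf{Decoupled.} Probability is applied only to fixed matrices. Each step of SRC is shown to be exact without reference to the success of the other steps.
    \item \textbf{Full strength.} It covers real and complex Gaussian entries, needs no oversampling, and allows any choice of \QR{} factors when a sketch is rank deficient.
\end{itemize}

\subsection{Outline for paper}

Section~\ref{sec:background} sets out what we need about random sketches.
Section~\ref{sec:src} recalls the algorithm and states the theorem, and Section~\ref{sec:existing} compares our argument with earlier ones.
The complete proof is in Appendices~\ref{app:range} and~\ref{app:exact}.
Appendix~\ref{app:error} proves a by-product that the main theorem does not use.

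\subsection{Notation}

We follow the notation of \cite{CET25}.
There are $n$ sites, with physical indices $s_1,\ldots,s_n\in\{1,\ldots,d\}$, and tuples of indices are ordered lexicographically.
We write ${}^\dagger$ for the adjoint, $\otimes$ for the Kronecker product, and $\fnorm{\cdot}$ for the Frobenius norm.
A random variable is \emph{atomless} if it takes each fixed value with probability zero.
Real and complex standard normal variables are atomless.

\section{Background} \label{sec:background}

We recall randomized \QB{} approximation (Section~\ref{sec:qb}), Khatri--Rao test matrices (Section~\ref{sec:krp}), and the unfoldings of an MPS (Section~\ref{sec:unfoldings}).

\subsection{Randomized \QB{} approximation} \label{sec:qb}

Given a matrix $A$ and a random test matrix $\Omega$, factor the \emph{sketch} $A\Omega = QR$, where $Q^\dagger Q=\Id$.
The randomized \QB{} approximation of $A$ is $QQ^\dagger A$ \cite{HMT11}.
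It equals $A$ whenever the sketch has the same range as $A$, that is, whenever $A=A\Omega X$ for some $X$.

\subsection{The Khatri--Rao product} \label{sec:krp}

Let $\omega^{(i)}_k$ denote column $k$ of $\Omega^{(i)}\in\complex^{d\times p}$.
The Khatri--Rao product $\Omega^{(1:m)} = \Omega^{(1)}\odot\cdots\odot\Omega^{(m)}$ is the $d^m\times p$ matrix with columns
\[
    w_k = \omega^{(1)}_k\otimes\cdots\otimes\omega^{(m)}_k, \qquad k=1,\ldots,p.
\]
The next result is a form of \cite[Thm.~2]{CET25}.

\begin{theorem}[Khatri--Rao sketch: Full range] \label{thm:range}
    Let $A\in\complex^{M\times d^m}$ be a fixed matrix with $\rank A\le p$.
    Suppose that the entries of $\Omega^{(1)},\ldots,\Omega^{(m)}\in\complex^{d\times p}$ are mutually independent and atomless.
    With probability one, there is a matrix $X$ such that $A = A\,\Omega^{(1:m)}X$.
\end{theorem}

The reason is that each new column enlarges the range of the sketch until it fills $\range(A)$.
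We prove this from first principles in Appendix~\ref{app:range}.

\subsection{Unfoldings of an MPS} \label{sec:unfoldings}

Let $A^{(j)}$ be the matrix of entries of $H\ket{\psi}$, with rows indexed by $(s_j,\ldots,s_n)$ and columns by $(s_1,\ldots,s_{j-1})$.
An MPS representation with bond dimension $\ochi$ expresses these entries as matrix products $G_1[s_1]\cdots G_n[s_n]$ whose inner dimensions are at most $\ochi$.
Splitting the product just before $G_j[s_j]$ shows that
\begin{equation} \label{eq:rank}
    \rank A^{(j)}\le\ochi \qquad \text{for } j=2,\ldots,n.
\end{equation}
This is the only property of $H\ket{\psi}$ that the proof uses.

\section{Successive randomized compression} \label{sec:src}

We first write SRC in matrix notation (Section~\ref{sec:algorithm}) and then state its guarantee (Section~\ref{sec:exact}).
An extension and a limitation follow.

\subsection{The algorithm} \label{sec:algorithm}

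Here is the procedure of \cite[\S\S3.1--3.3]{CET25}.

\textbox{\textbf{Successive randomized compression.}
Draw $\Omega^{(1)},\ldots,\Omega^{(n-1)}\in\complex^{d\times\ochi}$ and put $B^{(n)}=A^{(n)}$.
For $j=n,n-1,\ldots,2$:
\begin{enumerate}
    \item[(i)] \textbf{Sketch.} Form $Y^{(j)}=B^{(j)}\,\Omega^{(1:j-1)}$.
    \item[(ii)] \textbf{Factor.} Write $Y^{(j)}=\eta^{(j)}R^{(j)}$, where $\eta^{(j)}$ has orthonormal columns, at most $\ochi$ in number.
    \item[(iii)] \textbf{Project and reshape.} Form $(\eta^{(j)})^\dagger B^{(j)}$, and move the index $s_{j-1}$ from the columns to the rows. Call the result $B^{(j-1)}$.
\end{enumerate}
Put $\eta^{(1)}=B^{(1)}$ and return the MPS $\ket{\eta}$ with sites $\eta^{(1)},\ldots,\eta^{(n)}$.}

The rows of $B^{(j)}$ and $\eta^{(j)}$ are indexed by pairs $(s_j,a_j)$, where $a_j$ is the bond index to the right of site $j$.
The columns of $\eta^{(j)}$ are indexed by $a_{j-1}$.
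With $a_0=a_n=1$, the output has entries
\[
    \eta(s_1,\ldots,s_n)=\sum_{a_1,\ldots,a_{n-1}}\ \prod_{j=1}^n \eta^{(j)}\bigl((s_j,a_j),a_{j-1}\bigr).
\]
The pseudocode \cite[Alg.~1]{CET25} obtains the same matrices $Y^{(j)}$ from stored partial contractions, without forming $B^{(j)}$.
This affects the cost but not the output.

\subsection{Exact recovery} \label{sec:exact}

\begin{theorem}[SRC: Exact recovery] \label{thm:exact}
    Suppose that $H\ket{\psi}$ has an MPS representation with bond dimension $\ochi$, and that the entries of $\Omega^{(1)},\ldots,\Omega^{(n-1)}\in\complex^{d\times\ochi}$ are mutually independent and atomless.
    With probability one, SRC returns $\ket{\eta}=H\ket{\psi}$ for every choice of the factorizations in step~{\rm(ii)}.
\end{theorem}

For standard normal entries, this is \cite[Thm.~3]{CET25}.
The proof, in Appendix~\ref{app:exact}, rests on the direction of the sweep.
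On reaching site $j$, SRC has acted only on sites to the right of $j$, and these all belong to the row index of $A^{(j)}$.
So $B^{(j)}$ is a left multiple of $A^{(j)}$, and \eqref{eq:idea} applies.

\subsection{Extension: Approximate compression}

The same left multiplication can be applied when $A=A\Omega X$ holds only approximately.

\begin{proposition}[SRC: Reduction to fixed matrices] \label{prop:error}
    Let $P^{(j)}$ be the orthogonal projector onto $\range(A^{(j)}\Omega^{(1:j-1)})$.
    For all $H$, $\ket{\psi}$, and $\Omega^{(1)},\ldots,\Omega^{(n-1)}$, the output of SRC satisfies
    \[
        \fnorm{H\ket{\psi}-\ket{\eta}}^2\le\sum_{j=2}^n\fnorm{A^{(j)}-P^{(j)}A^{(j)}}^2.
    \]
\end{proposition}

See Appendix~\ref{app:error} for the proof.
Each term on the right is the squared error of randomized \QB{} approximation for a \emph{fixed} matrix.
Mean-square error bounds for Khatri--Rao sketches of matrices therefore transfer to SRC by linearity of expectation.

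\subsection{Limitation: Exact arithmetic and discrete entries}

Like the original theorem, Theorem~\ref{thm:exact} concerns exact arithmetic.
The proof gives no bound on $X$, so it says nothing about rounding errors.
It also does not extend to random signs.
For example, take $d=2$ and let $A$ be the row vector $(1,1)^{\otimes m}$.
With independent uniform $\pm1$ entries, $A\,\Omega^{(1:m)}=0$ with probability $(1-2^{-m})^p$.

\section{Existing exact recovery arguments} \label{sec:existing}

Related work falls into three groups: the original proof, analyses of other tensor train algorithms, and results on the linear independence of random vectors.

\subsection{The original proof}

The closest work is \cite[Apps.~A and~B]{CET25}, which is the only earlier proof of the theorem known to us.
It first treats a fixed matrix $A$.
After a reduction to $p=\rank A$, it regards the Gram determinant of the sketch as a polynomial, exhibits a Khatri--Rao matrix at which this polynomial is nonzero, and invokes the fact that the zero set of a nonzero polynomial is null.

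It then treats the reuse of randomness.
Once the earlier steps are known to be exact, uniqueness of the right canonical form determines $B^{(j)}$ up to a unitary factor on the left.
Unitary covariance of \QB{} approximation removes that factor.
Uniqueness in this sense is a property of representations with minimal bond dimensions, so a further remark is needed when a \QR{} routine pads a rank-deficient sketch with extra columns.

\subsection{Tensor train sketching}

Writing the earlier steps of a sweep as a matrix acting on one side of an unfolding is a familiar device from the analysis of TT-SVD and its randomized versions \cite{Ose11,HSW17}.
Cazeaux, Dupuy, and Figueroa Justiniano \cite[Thm.~3.13 and \S7.5]{CDF26} use projections of this kind to prove quasi-optimality of the randomize-then-orthogonalize method \cite{ABC23}, for a family of sketches that includes Khatri--Rao products.
Their sketch size grows as the failure probability decreases, so their theorem does not contain Theorem~\ref{thm:exact}.
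Proposition~\ref{prop:error} is a deterministic statement in the same spirit.

Hur, Hoskins, Lindsey, Stoudenmire, and Khoo \cite[\S4]{HHL23} deduce exact recovery from deterministic conditions on the sketches, for a different, two-sided algorithm.
Panad\'es-Barrueta, Materia, Rossi, and Di Remigio Eik{\aa}s \cite[Prop.~1]{PMRD26} express the squared error of SRC as a sum of squared local residuals, and they leave the dependence of those residuals on the sketch unanalyzed.
Their identity is the first half of Appendix~\ref{app:error}.

\subsection{Linear independence of random vectors}

The ideas in Appendix~\ref{app:range} are classical.
Independent random vectors that avoid every fixed proper subspace are almost surely in general position; see \cite{EP73,Mal83}, and see \cite{DSV23} for a similar induction in interpolation theory.
Our contraction of one index at a time is the multilinear case of the usual inductive proof that a nonzero polynomial is almost surely nonzero.

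\subsection{Comparison}

Table~\ref{tab:comparison} lists the ingredients of the two proofs.
The main simplification is in the treatment of reuse.
The original argument transfers exactness from a fixed matrix to its \emph{unitary} multiples, and so it must show that $B^{(j)}$ is such a multiple.
We transfer exactness to \emph{all} left multiples, and $B^{(j)}$ is one by construction.

\begin{table}[ht]
    \centering
    \caption{Ingredients of the two proofs of exact recovery.} \label{tab:comparison}
    \begin{tabular}{lll} \toprule
        Task & Original proof \cite{CET25} & This paper \\ \midrule
        Fixed matrix & Reduction to $p=\rank A$ & Nonvanishing of a linear form \\
        & Gram determinant & Dimension count \\
        & Explicit nonsingular instance & \\
        & Zero sets of polynomials & \\ \midrule
        Reuse of $\Omega$ & Exactness of the earlier steps & Left multiplication \eqref{eq:idea} \\
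        & Uniqueness of the canonical form & \\
        & Unitary covariance of \QB{} & \\ \bottomrule
    \end{tabular}
\end{table}

\begin{thebibliography}{99}

\bibitem{CET25}
C.~Cama\~no, E.~N. Epperly, and J.~A. Tropp.
``Successive randomized compression: A randomized algorithm for the compressed MPO-MPS product''.
arXiv:2504.06475 (2025).

\bibitem{HMT11}
N.~Halko, P.-G. Martinsson, and J.~A. Tropp.
``Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions''.
SIAM Review \textbf{53}, 217--288 (2011).

\bibitem{Ose11}
I.~V. Oseledets.
``Tensor-train decomposition''.
SIAM Journal on Scientific Computing \textbf{33}, 2295--2317 (2011).

\bibitem{HSW17}
B.~Huber, R.~Schneider, and S.~Wolf.
``A randomized tensor train singular value decomposition''.
arXiv:1710.08513 (2017).

\bibitem{CDF26}
P.~Cazeaux, M.-S. Dupuy, and R.~Figueroa Justiniano.
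``Linear-scaling tensor train sketching''.
arXiv:2603.11009 (2026).

\bibitem{ABC23}
H.~Al~Daas, G.~Ballard, P.~Cazeaux, E.~Hallman, A.~Mi\k{e}dlar, M.~Pasha, T.~W. Reid, and A.~K. Saibaba.
``Randomized algorithms for rounding in the tensor-train format''.
SIAM Journal on Scientific Computing \textbf{45}, A74--A95 (2023).

\bibitem{HHL23}
Y.~Hur, J.~G. Hoskins, M.~Lindsey, E.~M. Stoudenmire, and Y.~Khoo.
``Generative modeling via tensor train sketching''.
Applied and Computational Harmonic Analysis \textbf{67}, 101575 (2023). arXiv:2202.11788.

\bibitem{PMRD26}
R.~L. Panad\'es-Barrueta, D.~Materia, M.~A.~C. Rossi, and R.~Di Remigio Eik{\aa}s.
``portc: Parallel out-of-core randomized tensor-network compression''.
arXiv:2611.37370 (2026).

\bibitem{EP73}
M.~L. Eaton and M.~D. Perlman.
``The non-singularity of generalized sample covariance matrices''.
Annals of Statistics \textbf{1}, 710--717 (1973).

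\bibitem{Mal83}
J.~D. Malley.
``Statistical and algebraic independence''.
Annals of Statistics \textbf{11}, 341--345 (1983).

\bibitem{DSV23}
F.~Dell'Accio, A.~Sommariva, and M.~Vianello.
``Random sampling and unisolvent interpolation by almost everywhere analytic functions''.
arXiv:2303.14074 (2023).

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:range}} \label{app:range}

Let $\omega\in\complex^d$ have independent atomless entries.
For fixed $c\ne0$, the sum $\sum_s c_s\omega_s$ is almost surely nonzero: if $c_t\neq0$ and the other entries of $\omega$ are given, only one value of $\omega_t$ makes it vanish.
Hence contracting one index of a nonzero tensor with $\omega$ almost surely leaves a nonzero tensor.
Apply this with the independent vectors $\omega_k^{(1)},\ldots,\omega_k^{(m)}$ in turn.
For each fixed nonzero linear functional $f$ on $\complex^{d^m}$, we obtain
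\begin{equation} \label{eq:nonzero}
    f(w_k)\ne0 \quad\text{with probability one.}
\end{equation}

Let $V_k\subseteq\range(A)$ be the span of $Aw_1,\ldots,Aw_k$, with $V_0=\{0\}$.
Condition on $w_1,\ldots,w_{k-1}$, which are independent of $w_k$.
If $V_{k-1}\ne\range(A)$, choose a linear functional $g$ that vanishes on $V_{k-1}$ but not on $\range(A)$.
Then \eqref{eq:nonzero}, with $f(x)=g(Ax)$, shows that $Aw_k\notin V_{k-1}$ almost surely.
Thus $\dim V_k$ increases at every step until it reaches $\rank A\le p$.
So $V_p=\range(A)$, and every column of $A$ is a linear combination of the columns of $A\,\Omega^{(1:m)}$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:exact}} \label{app:exact}

The unfoldings $A^{(2)},\ldots,A^{(n)}$ are nonrandom and have rank at most $\ochi$, by \eqref{eq:rank}.
By Theorem~\ref{thm:range} and a union bound, with probability one there are matrices $X^{(j)}$ such that
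\begin{equation} \label{eq:good}
    A^{(j)}=A^{(j)}\,\Omega^{(1:j-1)}X^{(j)} \qquad\text{for } j=2,\ldots,n.
\end{equation}
Fix such an outcome.
The rest of the argument is deterministic.

Each $B^{(j)}$ has the form $L^{(j)}A^{(j)}$.
Indeed, step~(iii) multiplies on the left and then performs the reshaping that turns $A^{(j)}$ into $A^{(j-1)}$, so we may take
\begin{equation} \label{eq:L}
    L^{(n)}=\Id_d, \qquad L^{(j-1)}=\Id_d\otimes\bigl((\eta^{(j)})^\dagger L^{(j)}\bigr).
\end{equation}
Multiply \eqref{eq:good} on the left by $L^{(j)}$:
\[
    B^{(j)}=B^{(j)}\,\Omega^{(1:j-1)}X^{(j)}=Y^{(j)}X^{(j)}=\eta^{(j)}R^{(j)}X^{(j)}.
\]
Since $(\eta^{(j)})^\dagger\eta^{(j)}=\Id$, it follows that $B^{(j)}=\eta^{(j)}\bigl((\eta^{(j)})^\dagger B^{(j)}\bigr)$.
That is, $B^{(j)}$ is the contraction of $B^{(j-1)}$ with $\eta^{(j)}$ over the bond $a_{j-1}$.
Substituting this for $j=n,\ldots,2$ expresses $B^{(n)}$, which holds the entries of $H\ket{\psi}$, as the contraction of $B^{(1)}=\eta^{(1)}$ with $\eta^{(2)},\ldots,\eta^{(n)}$.
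That contraction is $\ket{\eta}$. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:error}} \label{app:error}

Put $\Pi^{(j)}=\Id-\eta^{(j)}(\eta^{(j)})^\dagger$.
Let $E^{(j)}$ be $B^{(j)}$ minus the contraction of $\eta^{(1)},\ldots,\eta^{(j)}$, arranged in the same shape.
Then $E^{(1)}=0$, and $E^{(n)}$ is an unfolding of $H\ket{\psi}-\ket{\eta}$.
By step~(iii),
\[
    E^{(j)}=\Pi^{(j)}B^{(j)}+\eta^{(j)}\widetilde{E}^{(j-1)},
\]
where $\widetilde{E}^{(j-1)}$ is $E^{(j-1)}$ with $s_{j-1}$ moved back to the columns.
The two terms have orthogonal ranges, and $\eta^{(j)}$ preserves norms.
Iterating the Pythagorean theorem gives the identity of \cite[Prop.~1]{PMRD26}:
\[
    \fnorm{H\ket{\psi}-\ket{\eta}}^2=\sum_{j=2}^n\fnorm{\Pi^{(j)}B^{(j)}}^2.
\]

The relation $B^{(j)}=L^{(j)}A^{(j)}$ holds for every input, and \eqref{eq:L} shows that $L^{(j)}$ has spectral norm at most one.
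The matrix $\Pi^{(j)}L^{(j)}$ annihilates $A^{(j)}\Omega^{(1:j-1)}$, because $\Pi^{(j)}Y^{(j)}=0$.
It therefore annihilates $P^{(j)}$, and
\[
    \fnorm{\Pi^{(j)}B^{(j)}}=\fnorm{\Pi^{(j)}L^{(j)}\bigl(A^{(j)}-P^{(j)}A^{(j)}\bigr)}\le\fnorm{A^{(j)}-P^{(j)}A^{(j)}}.
\]
Square and sum over $j$. \hfill$\blacksquare$

\end{document}
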